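# Weak Convergence of Distributed Actor-Critic Multi-Task Learning by Summation by Parts

Claude

*Autonomous unpublished manuscript*

***Abstract*—An elementary proof is given of the theorem of Stanković, Beko, Stanković and Johansson that their consensus-based off-policy Actor algorithm converges weakly to a mean ordinary differential equation (ODE). The Actor increment is expanded in a series of finite-memory terms with summable first moments. Each term is averaged by the law of large numbers for a finite Markov chain and one summation by parts, and Gronwall's inequality completes the argument. No ergodic theory of the trace variables, compactness argument or general stochastic approximation theorem is used. Convergence is obtained in probability, and tightness of the iterates serves only to bound the ODE solution. The smallest closed set for which the theorem's long-horizon assertion holds is also identified.**

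## I. Introduction

In multi-task reinforcement learning, agents acting in different Markov decision processes (MDPs) learn policies that have some parameters in common. Stanković, Beko, Stanković and Johansson [1] combine Maei's off-policy Actor-Critic method [2] with a random consensus scheme for the common parameters. Their main result [1, Theorem 3] states that, as the step size tends to zero, the Actor iterates converge weakly to a solution of an ODE and stay for a long time near a bounded invariant set.

The difficulty lies in the trace variables, which are unbounded and depend on all past policy parameters. The proof in [1] treats them as a Feller-Markov chain on a noncompact space, adapting Yu's ergodic theory [3], [4]. It then follows Kushner and Yin [5] in proving tightness of the paths and identifying their limits through a martingale problem.

### A. Main Contributions

We replace both theories by three observations.

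1. The Actor increment is a sum over lags n of terms with first moments O((n+1)λⁿ), λ < 1, however the policy varies in a bounded set. Hence one lag can be treated at a time.
2. For a fixed lag, the randomness to be averaged comes from a window of a finite Markov chain, one reward and a network weight. None of these depends on the iterates.
3. The same moment bound shows that the consensus value has bounded expected variation. Summation by parts therefore replaces this randomness by its mean.

The outside tools are the strong law of large numbers for i.i.d. variables and for finite irreducible chains, Gronwall's inequality, and basic facts about locally Lipschitz ODEs. We allow periodic chains, discount factors equal to one in some states, merely integrable rewards, and dependent row-stochastic consensus matrices.

The statement in [1] does not specify the invariant set, or whether the initial value of the ODE is random. Theorem 1 makes both points explicit. Section V shows that two stronger readings are false.

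### B. Related Work

We know of no proof of the theorem other than that in [1]. Its method is also used for related distributed algorithms in [6]–[8]. The recent results [9], [10] cover off-policy traces with decreasing step sizes and a fixed target policy.

The devices used below are known individually. Truncating traces inside a proof is due to Yu; see [3]. Zhang and Whiteson [11] use the lag expansion and the finite chain of windows to analyze algorithms whose traces are actually truncated, including algorithms with changing policies. The auxiliary sequence built from limiting matrix products comes from [12], [5], and Lemma 1a is the standard contraction estimate of [5], [6]. Passing from a law of large numbers to an averaging statement by partial summation is classical in stochastic approximation [13]–[15]. Our contribution is to combine these devices so that first moments suffice for the untruncated Actor with a changing policy.

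### C. Illustrative Example

Take one state, two equally likely behavior actions, target probabilities 0.9 and 0.1, and discount factor 0.9. The weight that a trace gives to data n steps old has mean 0.9ⁿ and second moment (0.81·1.64)ⁿ > 1.3ⁿ. Thus the traces can have unbounded variance, as is known from [16]. This is why we estimate only their first moments.

### D. Paper Organization

Sections II and III describe the model and the algorithm. Section IV contains the proof. Section V examines the invariant set, and Section VI concludes.

## II. Problem Formulation

Each agent $i=1,\dots,N$ follows a stationary behavior policy $\pi_b^i$ in an MDP with finite state set $\mathcal S$ and a finite action set. It observes states $s_t^i$, actions $a_t^i$ and rewards $R_{t+1}^i$. Each reward is integrable, with a law determined by the transition. Each MDP has the Markov property with respect to the joint past of all agents, as is the case for independent MDPs.

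Agent $i$ has discount factors $\gamma^i(s)\in(0,1]$, forming a diagonal matrix $\Gamma^i$, and feature vectors $\varphi^i(s)$, forming the rows of $\Phi^i$. Its target policy $\pi_w^i(a|s)>0$ has state transition matrix $P_w^i$. The parameter $w=(\bar w,\tilde w)$ consists of a shared part and a task-specific part. Assumptions are numbered as in [1].

**(A1)** For all $w$, $I-P_w^i\Gamma^i$ is nonsingular, $P_w^i$ is irreducible, and every state transition possible under $\pi_w^i$ is possible under $\pi_b^i$.

**(A2)** The columns of $\Phi^i$ are linearly independent, and the last consists of ones.

By (A1), the behavior chain is irreducible; let $p^i$ be its stationary law. Also, $\gamma^i(s)<1$ for some $s$, since $I-P_w^i$ is singular. We omit the index $i$ when discussing one agent.

## III. Algorithm

### A. Critic

Put $\gamma_t=\gamma(s_t)$, $\varphi_t=\varphi(s_t)$ and

$$\rho_t=\frac{\pi_{w_t}(a_t|s_t)}{\pi_b(a_t|s_t)},\qquad \delta_t(\theta)=R_{t+1}+\theta^T(\gamma_{t+1}\varphi_{t+1}-\varphi_t),\qquad e_t=\varphi_t+\gamma_t\rho_{t-1}e_{t-1}.$$

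All traces are zero at time $-1$. Let $E_w$ denote expectation when $w_t\equiv w$ and the behavior chain is stationary. The Critic's equilibrium $\theta^*(w)$ is the zero of

$$b(w)+C(w)\theta=\lim_{t\to\infty}E_w\{\rho_t\delta_t(\theta)e_t\}.\tag{1}$$

**(A3)** The matrices $C^i(w)$ are nonsingular.

### B. Actor

As in [1, Theorem 3], the Critic is held at its equilibrium. With $\ell_t=\nabla_w\log\pi_{w_t}(a_t|s_t)$, the Actor traces and increment are

$$f_t=1+\gamma_t\rho_{t-1}f_{t-1},\qquad \varepsilon_t=f_t\ell_t+\gamma_t\rho_{t-1}\varepsilon_{t-1},\qquad h_t=\rho_t\,\delta_t(\theta^*(w_t))\,\varepsilon_t.\tag{2}$$

The mean increment of agent $i$ is

$$F^i(w)=\lim_{t\to\infty}E_w\{h_t^i\}.\tag{3}$$

Lemma 2 shows that the limits (1) and (3) exist. We split $h_t^i=(\bar h_t^i,\tilde h_t^i)$ and $F^i=(\bar F^i,\tilde F^i)$ in the same way as $w$.

### C. Global Algorithm Model

Fix weights $c^i>0$ and form the column vectors

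$$W_t=(\bar w_t^1,\dots,\bar w_t^N,\tilde w_t^1,\dots,\tilde w_t^N),\qquad H_t=(c^1\bar h_t^1,\dots,c^N\bar h_t^N,\tilde h_t^1,\dots,\tilde h_t^N).$$

Define $\mathbf F(W)$ like $H_t$, with $F^i(w^i)$ in place of $h_t^i$. For an $N\times N$ matrix $Y$, write $\mathbf Y=\operatorname{blockdiag}\{Y\otimes I,I\}$, where the first block acts on the shared parameters. The algorithm is

$$W_{t+1}=\mathbf A_t(W_t+\beta H_t),\tag{4}$$

with a given initial vector $W_0$, step size $\beta>0$, and random row-stochastic matrices $A_t=[a_t^{ij}]$.

**(A4)** The family $\{W_t\}$, indexed by $t\ge0$ and all small $\beta$, is tight.

This is (A4b) of [1]. Its companion (A4a) concerns the Critic iterates and is not needed.

## IV. Convergence Analysis

The constants $K<\infty$ and $\lambda\in(0,1)$ may change from line to line. They never depend on $\beta$ or on time indices.

### A. Consensus Part

Let $\mathcal B_t=\sigma(A_k:k<t)$ and $Y_{k,t}=A_{t-1}\cdots A_k$, with $Y_{k,k}=I$.

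**(A5)** The communication digraph is strongly connected.

**(A6)** For some $\varsigma_0>0$, all diagonal entries and all nonzero entries of $A_t$ are at least $\varsigma_0$.

**(A7)** There are $p_0>0$ and $t_0$ such that, for each edge $j\to i$ and each $t$,
$$P\{a_k^{ij}>0\text{ for some }k\in[t,t+t_0]\mid\mathcal B_t\}\ge p_0.$$

**(A8)** With $Y_k=\lim_tY_{k,t}$, we have $E\|E\{Y_t|\mathcal B_k\}-\bar Y\|\to0$ as $t-k\to\infty$, for a nonrandom matrix $\bar Y$ with identical rows $(\bar y^1,\dots,\bar y^N)$.

**(A9)** The sequence $\{A_t\}$ is independent of the MDP data.

*Remark 1:* In [1], (A7) and (A8) use larger σ-algebras, which implies the versions above. The index of $Y_t$ in (A8) is misprinted there as $k$; we follow [7].

Let $\Delta_{k,t}\le2$ be the largest $\ell^1$ distance between two rows of $Y_{k,t}$.

**Lemma 1:** Let (A5)–(A8) hold.

a) $\Delta_{k,t}$ is nonincreasing in $t$, and $E\{\Delta_{k,t}|\mathcal B_k\}\le K\lambda^{t-k}$. The limit $Y_k$ exists a.s. Its rows all equal one vector $(y_k^1,\dots,y_k^N)$, which is within $\ell^1$ distance $\Delta_{k,t}$ of every row of $Y_{k,t}$.

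b) $E\{(y_k^i-\bar y^i)(y_t^i-\bar y^i)\}\to0$ as $t-k\to\infty$.

*Proof:* a) Left multiplication by a stochastic matrix keeps the new rows in the convex hull of the old ones. If its first column has all entries at least $\kappa$, it multiplies the diameter of this hull by at most $1-\kappa$.

Fix a walk in the digraph that contains a walk from each node to each other node, and let $m$ be its length. Divide a block of $L=m(t_0+1)$ steps into $m$ equal intervals. Given the past, the successive edges are active in the successive intervals with probability at least $p_0^m$. On this event, (A6) makes all entries of the block's product at least $\varsigma_0^L$.

Each block therefore multiplies the conditional mean diameter by at most $1-p_0^m\varsigma_0^L$. In particular, the nested hulls shrink a.s. to a point.

b) Put $j=\lfloor(k+t)/2\rfloor$ and replace $y_k^i$ by the $\mathcal B_j$-measurable entry $(Y_{k,j})_{1i}$. This bounds the absolute value of the expectation by $E\Delta_{k,j}+E|E\{y_t^i|\mathcal B_j\}-\bar y^i|$, which tends to zero. ∎

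### B. Actor Trace Variables

**(A10)** The functions $w\mapsto\pi_w^i(a|s)$ are twice differentiable.

**(A11)** The functions $\nabla_w\log\pi_w^i(a|s)$ and their derivatives are bounded.

It follows that $\pi_w$, $\nabla\log\pi_w$ and their product $\nabla\pi_w$ are bounded and Lipschitz.

Fix $r>0$, and let $[w]$ be the projection of $w$ onto the ball $\|w\|\le r$. The *localized algorithm* is (4) with $\rho_t$, $\ell_t$ and $\theta^*$ evaluated at $[w_t]$. It agrees with (4) until some agent's parameter leaves the ball. Constants may now depend on $r$.

Let $\mathcal F_t$ be generated by the entire sequence $\{A_k\}$ and all data observed before the actions at time $t$. Then $W_t$ is $\mathcal F_t$-measurable. By (A9), the MDPs remain Markov with respect to $\mathcal F_t$.

Put $\Pi_{k,t}=\prod_{j=k}^{t-1}\gamma_{j+1}\rho_j$. Solving (2) gives $f_t=\sum_{k\le t}\Pi_{k,t}$ and $\varepsilon_t=\sum_{j\le t}\Pi_{j,t}f_j\ell_j$. Hence

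$$h_t=\sum_{n=0}^th_{t,n},\qquad h_{t,n}=\rho_t\,\delta_t(\theta^*(w_t))\,\Pi_{t-n,t}\,(\ell_{t-n}+\dots+\ell_t).\tag{5}$$

Set $h_{t,n}=0$ for $t<n$, and let $F_n(w)=E_w\{h_{n,n}\}$.

**Lemma 2:** Let (A1), (A3) and (A9)–(A11) hold. Then $\theta^*$ and $F=\sum_nF_n$ are well defined and locally Lipschitz. For the localized algorithm and for $\|w\|\le r$,

$$E\|h_{t,n}\|+\|F_n(w)\|\le K(n+1)\lambda^n.\tag{6}$$

*Proof:* Consider any adapted parameter sequence in the ball. We have $E\{\rho_t|\mathcal F_t\}\le1$ and, by compactness, $\rho_t\ge\kappa>0$. Let $S=|\mathcal S|$, $U=\rho_k\cdots\rho_{k+S-1}$ and $G=\gamma_{k+1}\cdots\gamma_{k+S}$. From any state, the behavior chain can reach a state with $\gamma<1$ in between $1$ and $S$ steps. Thus $E\{1-G|\mathcal F_k\}\ge\kappa'>0$, and

$$E\{\Pi_{k,k+S}|\mathcal F_k\}=E\{U-U(1-G)|\mathcal F_k\}\le1-\kappa^S\kappa'.$$

Iterating gives

$$E\{\Pi_{k,t}|\mathcal F_k\}\le K\lambda^{t-k}.\tag{7}$$

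For a constant parameter $w$, define a matrix and a vector by

$$M_w(s,s')=E_w\{\rho_0\gamma_1\mathbf 1_{\{s_1=s'\}}|s_0=s\},\qquad d_{w,\theta}(s)=E_w\{\rho_0\delta_0(\theta)|s_0=s\}.$$

Both are linear in the probabilities $\pi_w(a|s)$. By (7), $M_w^n\to0$ geometrically. By the Markov property,

$$E_w\{\Pi_{t-n,t}\,\rho_t\delta_t(\theta)\mid s_{t-n}=s\}=(M_w^nd_{w,\theta})(s).\tag{8}$$

Since $e_t=\sum_{n\le t}\Pi_{t-n,t}\varphi_{t-n}$, the limit (1) equals $\Phi^T\operatorname{diag}(p)(I-M_w)^{-1}d_{w,\theta}$. By (A3), $\theta^*$ is a rational function of $\pi_w$ with nonvanishing denominator, so it is locally Lipschitz.

On the ball we therefore have $\|h_{t,n}\|\le K(n+1)(1+|R_{t+1}|)\Pi_{t-n,t}$. Conditioning on $\mathcal F_t$ and using (7) proves (6). Stationarity then gives $F=\sum_nF_n$.

For constant $w$, the product rule gives $\rho_t\Pi_{t-n,t}(\ell_{t-n}+\dots+\ell_t)=\nabla_w(\rho_t\Pi_{t-n,t})$. By (8), $F_n(w)$ is thus $\nabla_w(p^TM_w^nd_{w,\theta})$ evaluated at $\theta=\theta^*(w)$. For any fixed $\theta$, these gradients also satisfy a bound of the form (6). We may therefore sum under the gradient:

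$$F(w)=\nabla_w\big(p^T(I-M_w)^{-1}d_{w,\theta}\big)\Big|_{\theta=\theta^*(w)}.\tag{9}$$

This is a smooth function of $(\pi_w,\nabla\pi_w,\theta^*(w))$, hence locally Lipschitz in $w$. ∎

*Remark 2:* In [1] the mean increment is also expressed through the invariant law of the state-trace chain at fixed $w$. This agrees with (3). Indeed, on a two-sided stationary behavior chain, the series for $f_t$ and $\varepsilon_t$ converge in $L^1$ by (7) and define an invariant law with mean increment $\sum_nF_n$. That law is unique, because changing the initial traces changes those at time $t$ by $O(t\Pi_{0,t})$, which tends to zero in probability.

### C. Averaging

Fix $T>0$ and put $m_\beta=\lfloor T/\beta\rfloor$. For random sequences that may depend on $\beta$, write $v_t\simeq v_t'$ if

$$\beta\max_{m\le m_\beta}\Big\|\sum_{t<m}(v_t-v_t')\Big\|\to0\quad\text{in probability as }\beta\to0.$$

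Fix an agent $i$, a lag $n$ and a state-action path $z$. Let $\xi_t$ be the indicator of $(s_{t-n},a_{t-n},\dots,a_t,s_{t+1})=z$, multiplied by one of $1$, $R_{t+1}^+$ or $R_{t+1}^-$. Set $\xi_t=0$ for $t<n$, and denote the stationary mean by $\bar\xi$. Let $(u_t,\bar u)$ be either $(1,1)$ or $(y_t^i,\bar y^i)$.

**Lemma 3:** Let (A1) and (A5)–(A9) hold. Let $g_t$ be any random vectors, possibly depending on $\beta$, with $\|g_t\|\le K$ and $E\|g_{t+1}-g_t\|\le K\beta$. Then $u_t\xi_tg_t\simeq\bar u\bar\xi g_t$.

*Proof:* The windows form a finite irreducible Markov chain on the paths of positive probability. The rewards at successive occurrences of $z$ are i.i.d. Hence $m^{-1}\sum_{t<m}\xi_t\to\bar\xi$ a.s.

Also, $m^{-1}\sum_{t<m}(u_t-\bar u)\xi_t\to0$ in $L^1$. To see this, first replace $\xi_t$ by $\min(\xi_t,B)$. By (A9) and Lemma 1b, the second moment is then at most

$$B^2m^{-2}\sum_{k,t<m}|E\{(u_k-\bar u)(u_t-\bar u)\}|\to0.$$

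The replacement costs at most $\sup_tE(\xi_t-B)^+$ in $L^1$, and this vanishes as $B\to\infty$.

Thus the nondecreasing functions $\tau\mapsto\beta\sum_{t<\tau/\beta}u_t\xi_t$ converge in probability to $\bar u\bar\xi\tau$ at each $\tau$. Monotonicity and a finite grid make the convergence uniform on $[0,T]$. In other words, the sums $Q_m=\beta\sum_{t<m}(u_t\xi_t-\bar u\bar\xi)$ satisfy $\max_{m\le m_\beta}|Q_m|\to0$ in probability.

Summation by parts gives

$$\beta\sum_{t<m}(u_t\xi_t-\bar u\bar\xi)g_t=Q_mg_{m-1}-\sum_{t=1}^{m-1}Q_t(g_t-g_{t-1}).$$

For $m\le m_\beta$, the norm is at most $\max_{k\le m_\beta}|Q_k|$ times $K+\sum_{t<m_\beta}\|g_{t+1}-g_t\|$. The second factor has bounded mean, so the product tends to zero in probability. ∎

### D. Weak Convergence Proof

Let $W^*(\tau)$, $0\le\tau<\zeta$, be the maximal solution of $\dot W=\bar{\mathbf Y}\mathbf F(W)$ with $W(0)=\mathbf Y_0W_0$. Its shared blocks coincide, so the equation reads

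$$\dot{\bar w}=\sum_{i=1}^Nc^i\bar y^i\bar F^i(\bar w,\tilde w^i),\qquad \dot{\tilde w}^i=\tilde F^i(\bar w,\tilde w^i),\tag{10}$$

with initial values $\bar w_0=\sum_iy_0^i\bar w_0^i$ and $\tilde w_0^i$. These are equations (29), (30) of [1], with $c^i$ counted once; there it is printed both in the increment and in the ODE. The value $\bar w_0$ is nonrandom if, for example, the shared parameters start equal or the network is deterministic.

Take integers $t_\beta\to\infty$ with $\beta t_\beta\to0$, which includes the choice in [1]. Put $W^\beta(\tau)=W_{t_\beta+\lfloor\tau/\beta\rfloor}$.

**Theorem 1:** Let (A1)–(A3) and (A5)–(A11) hold.

a) For all $T,\eta>0$,

$$\lim_{\beta\to0}P\Big\{\zeta>T,\ \max_{t_\beta\le t\le T/\beta}\|W_t-W^*(\beta t)\|>\eta\Big\}=0.\tag{11}$$

If $\zeta=\infty$ a.s., then as $\beta\to0$ the processes $W^\beta$ are tight and converge weakly to $W^*$ in the Skorokhod space $D[0,\infty)$.

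b) Let (A4) hold as well; if $\bar w_0$ is random, let it hold for every initial vector. Then a.s. $\zeta=\infty$, and the closure $\mathcal W^*$ of $\{W^*(\tau):\tau\ge0\}$ is bounded and invariant under the forward flow of (10). There are $T_\beta\to\infty$ such that, for every $\eta>0$,

$$\lim_{\beta\to0}P\big\{\operatorname{dist}(W_t,\mathcal W^*)\ge\eta\text{ for some }t\in[t_\beta,t_\beta+T_\beta/\beta]\big\}=0.\tag{12}$$

If the time window is delayed by $T_\beta/\beta$, the same holds with the $\omega$-limit set of $W^*$, which is invariant in both time directions.

*Proof:* Steps 1–3 concern the localized algorithm. In these steps $F^i$ and $F_n$ are evaluated at $[w]$, also in the ODE, so that $\mathbf F$ is bounded and Lipschitz.

*Step 1: The consensus value.* Iterating (4) gives $W_t=\mathbf Y_{0,t}W_0+\beta\sum_{k<t}\mathbf Y_{k,t}H_k$. Define

$$X_t=\mathbf Y_0W_0+\beta\sum_{k<t}\mathbf Y_kH_k.$$

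By Lemma 1a,

$$\|W_t-X_t\|\le\sqrt N\big(\Delta_{0,t}\|W_0\|+D_t\big),\qquad D_t=\beta\sum_{k<t}\Delta_{k,t}\|H_k\|.\tag{13}$$

By (6), $E\|H_k\|\le K$. Since $H_k$ depends only on the MDP data and $A_0,\dots,A_{k-1}$, (A9) and Lemma 1a give $E\{\Delta_{k,t}\|H_k\|\}\le K\lambda^{t-k}$. Therefore

$$E\|X_{t+1}-X_t\|\le K\beta,\qquad E\|W_t-X_t\|\le K(\beta+\lambda^t).\tag{14}$$

*Step 2: One lag at a time.* Fix an agent, and let $x_t$ be its part of $X_t$. For both choices of $(u_t,\bar u)$, we claim that

$$u_th_t\simeq\bar uF(x_t).\tag{15}$$

Fix $n$, and let $h_{t,n}(w)$ be $h_{t,n}$ with all of $w_{t-n},\dots,w_t$ replaced by $w$. By (5), $h_{t,n}$ is Lipschitz in these parameters with constant $K_n(1+|R_{t+1}|)$, where $K_n$ may depend on $n$. The parameters and $x_t$ are $\mathcal F_t$-measurable. Conditioning on $\mathcal F_t$ and using (14) gives, for $t\ge n$,

$$E\|h_{t,n}-h_{t,n}(x_t)\|\le K_n\sum_{k=t-n}^tE\|w_k-x_t\|\le K_n'(\beta+\lambda^t).$$

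Hence $u_th_{t,n}\simeq u_th_{t,n}(x_t)$.

The quantity $h_{t,n}(w)$ is affine in $R_{t+1}$, with coefficients determined by $w$ and the window $(s_{t-n},\dots,s_{t+1})$. It is therefore a finite sum $\sum_j\xi_t^jg^j(w)$, where each $\xi^j$ is as in Lemma 3 and each $g^j$ is bounded and Lipschitz. Taking stationary means gives $F_n=\sum_j\bar\xi^jg^j$. By (14), Lemma 3 applies to $g^j(x_t)$, so

$$u_th_{t,n}\simeq\bar uF_n(x_t).$$

Sum this over $n\le n_0$. By (6), the remaining lags contribute at most $KT\sum_{n>n_0}(n+1)\lambda^n$ in mean to the maximum defining $\simeq$, uniformly in $\beta$. Letting $n_0\to\infty$ proves (15).

*Step 3: Comparison with the ODE.* Apply (15) with $u_t=y_t^i$ to the shared parts and with $u_t=1$ to the others. This gives $\mathbf Y_tH_t\simeq\bar{\mathbf Y}\mathbf F(X_t)$, that is,

$$X_m=X_0+\beta\sum_{t<m}\bar{\mathbf Y}\mathbf F(X_t)+o(1),$$

where the error tends to zero in probability uniformly over $m\le m_\beta$. The sequence $W^*(\beta m)$ satisfies the same relation with error $O(\beta)$. The discrete Gronwall inequality yields

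$$\max_{t\le m_\beta}\|X_t-W^*(\beta t)\|\to0\quad\text{in probability}.\tag{16}$$

To return to $W_t$, note that for every integer $j\ge1$,

$$\max_{t\le m_\beta}D_t\le2j\beta\max_{k<m_\beta}\|H_k\|+\beta\sum_{t\le m_\beta}\sum_{k<t-j}\Delta_{k,t}\|H_k\|.$$

The first term tends to zero in probability: subtract consecutive partial sums in (15) with $u_t=1$, and use that $F$ is bounded. The second has mean at most $KT\lambda^j$. Letting $\beta\to0$ and then $j\to\infty$ shows that $\max_tD_t\to0$ in probability. By (13) and (16),

$$\|W_t-W^*(\beta t)\|\le\sqrt N\,\Delta_{0,t}\|W_0\|+o(1),\qquad t\le m_\beta.\tag{17}$$

*Step 4: Removing the localization.* For the original ODE, consider the event

$$\Omega_r=\Big\{\zeta>T,\ \sup_{\tau\le T}\|W^*(\tau)\|+2\sqrt N\|W_0\|+1\le r\Big\}.$$

On $\Omega_r$ the original and localized ODE solutions agree up to time $T$. By (17), outside a subset of $\Omega_r$ of vanishing probability, the localized iterates have norm at most $r$ up to time $m_\beta$. They then equal the original iterates.

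For $t\ge t_\beta$ we have $\Delta_{0,t}\le\Delta_{0,t_\beta}\to0$. Since $\Omega_r\uparrow\{\zeta>T\}$ as $r\to\infty$, (11) follows.

If $\zeta=\infty$ a.s., then (11) and $\beta t_\beta\to0$ give $W^\beta\to W^*$ in probability, uniformly on bounded intervals. This implies weak convergence, and tightness along every sequence $\beta\to0$. Part a) is proved.

*Step 5: The invariant set.* Suppose first that $\bar w_0$ is nonrandom, so that $W^*$ is nonrandom. By (A4), there is $r$ with $P\{\|W_t\|\le r\}\ge1/2$ for all $t$ and small $\beta$. Then (11) forces $\|W^*(\tau)\|\le r$ for all $\tau<\zeta$, and so $\zeta=\infty$.

If $\bar w_0$ is random, apply this conclusion to the runs that start with equal shared parameters. It shows that every solution of (10) is bounded in forward time. In either case $\mathcal W^*$ is the closure of a bounded forward orbit, hence compact and forward invariant.

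Choose $\beta_j\downarrow0$ so that, for $\beta\le\beta_j$, the probability in (11) with $T=2j+1$ and $\eta=1/j$ is at most $1/j$. Put $T_\beta=j$ for $\beta_{j+1}<\beta\le\beta_j$. Then

$$\max_{t_\beta\le t\le t_\beta+2T_\beta/\beta}\|W_t-W^*(\beta t)\|\to0\quad\text{in probability}.$$

The first half of this window gives (12). On the second half, $\beta t\ge T_\beta\to\infty$, and a bounded orbit approaches its $\omega$-limit set. This gives the last assertion. ∎

*Remark 3:* Suppose the behavior policies give every action positive probability. Then $M_w=P_w\Gamma$ and $(I-M_w)^{-1}d_{w,\theta}=V_w-\Phi\theta$, where $V_w$ is the value function. So (9) gives $F^i=\nabla J^i$ with $J^i=(p^i)^TV_w^i$. By (A2) and the last row of (1), $J^i=(p^i)^T\Phi^i\theta^{i*}$, which recovers the gradient formula of [2], [1].

Along (10), the derivative of $\sum_ic^i\bar y^iJ^i$ is $\|\dot{\bar w}\|^2+\sum_ic^i\bar y^i\|\dot{\tilde w}^i\|^2$. The proof of Lemma 1 gives $\bar y^i\ge p_0^m\varsigma_0^L>0$, so the $\omega$-limit set consists of equilibria. If also all discount factors are below one, then $\nabla J^i$ is bounded, and $\zeta=\infty$ without (A4).

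## V. Limit ODE: The Invariant Set

This section is not needed for the proof. It explains the form of Theorem 1b.

If (12) holds for some set and some $T_\beta\to\infty$, then by (11) the closure of that set contains the whole forward orbit a.s. Thus $\mathcal W^*$ is the *smallest* closed set satisfying (12). Two examples show that the set cannot be required to be invariant in both time directions, or to be nonrandom when $\bar w_0$ is random.

Both examples use one state, two actions with rewards $1$ and $0$, uniform behavior, $\varphi=1$, $c^i=1$ and a constant $\gamma\le1/3$. The rewarded action has target probability $\sigma(w)\in[1/4,3/4]$, where $\sigma$ is $C^2$ with bounded derivatives. Then $\delta_t=R_{t+1}-\sigma(w_t)$ and $F=\nabla\sigma/(1-\gamma)$.

Since $\gamma\rho_t\le1/2$, the increments are bounded. Moreover, a coordinate of $\varepsilon_t$ decays geometrically while the corresponding partial derivative of $\sigma$ vanishes. During any such period, the increments move that coordinate of $w_t$ by $O(\beta)$ in total.

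*Example 1 (forward invariance):* Let $N=1$, let $w$ be scalar, and put $w_0=-1$. Choose $\sigma'=e^w/2$ for $w\le-1$, $0<\sigma'\le e^w/2$ for $w<0$, and $\sigma'=0$ for $w\ge0$. For small $\beta$, steps have length at most one. Whenever $w_t\le-1$, (5) gives

$$h_{t,0}\ge\sigma'(w_t)/2,\qquad |h_{t,n}|\le6(n+1)(3e\gamma/2)^n\sigma'(w_t).$$

For small $\gamma$, it follows that $h_t>0$ there. Thus $-2\le w_t\le O(\beta)$, and (A4) holds. But the backward orbit of $w_0$ is unbounded, so no bounded set invariant in both directions satisfies (12).

*Example 2 (dependence on $\bar w_0$):* Let $N=2$, and change the rewards of agent 2 to zero. Start from scalar parameters $\bar w_0^1=0$, $\bar w_0^2=1$ and $\tilde w_0^i=0$. Draw $A_t$ independently and uniformly from

$$\begin{bmatrix}1&0\\2/3&1/3\end{bmatrix},\qquad\begin{bmatrix}1/3&2/3\\0&1\end{bmatrix}.$$

Let $\nu\ge0$ be the first time the second matrix occurs. Under consensus alone, $\bar w_t^1=0$ for $t\le\nu$, and afterwards $\bar w_t^1\in I_\nu$, where $I_n=[2\cdot3^{-n-1},3^{-n}]$. Put

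$$\sigma(\bar w,\tilde w)=\tfrac12+\sum_{n\ge0}\alpha_n\phi_n(\bar w)\psi_n(\tilde w).$$

Here the $\phi_n$ are smooth, have disjoint compact supports in $(0,\infty)$, and equal one near $I_n$. The $\psi_n$ are smooth, with $\psi_n'>0$ on $(-n-1,n+1)$ and $\psi_n'=0$ elsewhere. The $\alpha_n>0$ are small enough for $\sigma$ to have the required range and regularity.

By induction, the shared increments all vanish, so the shared parameters do evolve by consensus alone. It follows that $|\tilde w_t^1|\le\nu+1+O(\beta)$, and this run satisfies (A4). The ODE solution, however, has $\tilde w^1(\tau)\to\nu+1$. Since $\nu$ is unbounded, no nonrandom bounded set satisfies (12).

*Remark 4:* Theorem 1b leaves out the case in which $\bar w_0$ is random and tightness is known for that one run only. Example 2 shows that the assertion of [1], read with a fixed bounded set, is false in this case. Theorem 1a still applies and gives convergence for as long as the ODE solution exists.

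## VI. Conclusion

The weak convergence theorem of [1] follows from a contraction estimate for the network, a first-moment bound for each lag of the traces, and summation by parts. The argument also gives convergence in probability, a closed formula for the mean increment, and an explicit minimal invariant set.
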